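\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{note}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\te}{\tilde{\theta}}
\DeclareMathOperator{\tr}{tr}

\title{Critical Moment Order and Asymptotic Efficiency of the Known-Gain Least-Squares Self-Tuning Regulator Without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the recursive least-squares (RLS) algorithm without projection when its estimates are fed back to the plant. The closed loop is the self-tuning regulator for a minimum-phase ARX system with known leading input gain. Its classical theory is almost sure, and we ask what holds in expectation. The noise is independent, the reference is bounded, and the ideal closed loop is persistently exciting. We prove that the number of noise moments needed to guarantee bounded $p$-th moments of the inputs and outputs, for all such systems with $d$ unknown parameters and all initial values, is
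\[
(1+o(1))\,p\,\frac{\log d}{\log\log d},\qquad d\to\infty .
\]
Hence no fixed number of noise moments makes the output variance finite for all system orders. With sufficiently many moments, of the above order for $p=2$, the expected regret is asymptotic to $d\sigma^{2}\log k$, where $\sigma^2$ is the noise variance and $k$ is the horizon. The estimates need much less. For every $d$, a noise moment of any order above four makes their normalized error covariance converge, and under Gaussian noise they asymptotically attain the Cram\'er--Rao lower bound. The main tool is a deterministic polynomial bound on the bursts of the regulator, whose degree is asymptotically optimal.
\end{abstract}

\section{Introduction}

The RLS algorithm is a basic tool of system identification and adaptive control. Its classical efficiency theory confines the estimates to a known compact set \cite{ljung}. Liu, Ke and Zhao \cite{lkz} removed this restriction for ARX systems with Gaussian noise. They showed that RLS is efficient in the distribution sense when the signals have eight bounded moments. With twenty bounded moments, it is also efficient in the covariance sense: its error covariance asymptotically attains the Cram\'er--Rao lower bound (CRLB).

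In \cite{lkz}, the signals are outputs of deterministic stable filters. They inherit their moments from the driving noise, and a large estimate has no effect on them. In adaptive control the estimate is a feedback gain. Without projection, one large noise sample produces a large gain, which then multiplies an already large signal. Bounded signal moments can no longer be assumed. This raises two questions. How many noise moments does the absence of projection cost? Does RLS still attain the CRLB?

We study these questions for the self-tuning regulator of \AA str\"om and Wittenmark \cite{aw} with known leading gain. Its almost sure theory is well developed. Guo and Chen \cite{gc} proved stability and optimality in the sense of sample averages. Guo \cite{guo} proved that the regret is almost surely asymptotic to $d\sigma^2\log k$ under a coprimeness condition. Central limit theorems for the estimates are given in \cite{bercu,bv}, and Z.~Liu \cite{zliu} recently obtained almost sure and distributional results for an unknown leading gain. The stability theorems in these works need only a noise moment of some order above two, whatever the system order.

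None of this bounds the variance of the output, which is the quantity that the regulator is designed to minimize. Rantzer \cite{rantzer} obtained variance and concentration bounds for a first-order plant with one unknown parameter. The finite-time logarithmic regret bounds of Singh, Mete, Kar and Kumar \cite{singh} allow higher orders, but use bounded noise, probing and input clipping. To our knowledge, the noise moments required by the unmodified regulator of general order have not been determined.

We consider minimum-phase systems with $d$ unknown parameters, a bounded reference and a persistently exciting ideal closed loop. The noise is independent and has bounded moments of order $q>4$. There are three findings.

i) The critical value of $q$ for $L^p$ stability of all such systems, from all initial values, lies between $p\nu_d$ and $p(\kappa_d+3)$. Here $\nu_d$ and $\kappa_d$ are explicit integers, both asymptotic to $\log d/\log\log d$ (Theorem \ref{thm_main}). The lower bound holds for every plant without past-input terms, with zero reference, and for almost every initial value of the algorithm (Theorem \ref{thm_lower}).

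ii) If $q>2(\kappa_d+3)$, the mean-square tracking error converges to its minimum at the rate $1/k$, and the expected regret is asymptotic to $d\sigma^2\log k$ (Theorem \ref{thm_Lp}).

iii) For every $d$, the condition $q>4$ suffices for convergence of the normalized error covariance of RLS, even when the output has infinite variance. Under Gaussian noise, RLS is efficient in both senses inside the adaptive loop (Theorem \ref{thm_eff}).

The order $\log d/\log\log d$ has the following origin. An estimation error of size $M$ can multiply the signals by $M$ several times during one burst. However, each estimate approximately fits all earlier data, and the regression vectors are shifts of one another. We show that, as a result, the $h$-th multiplication takes at least a constant times $h$ longer than the preceding one. All but the first few must occur within $O(d)$ steps, which limits their number to an inverse factorial of $d$. The proof applies two approximate linear recurrences to each other. This is an analytic version of the argument behind Massey's bound on shift-register lengths \cite{massey}, and we combine it with Mahler's inequality \cite{mahler}. The probabilistic part uses the recursion of Lai and Wei \cite{lw} and, as in \cite{lkz}, a tail bound for the information matrix in place of projection.

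Section \ref{sec_pf} describes the closed loop and the assumptions. Section \ref{sec_main} contains the results and proofs, and Section \ref{sec_con} lists open problems. Auxiliary inequalities are collected in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\succeq$ is the positive semidefinite order. For a random vector $X$ and $s>0$, $\|X\|_s\triangleq(\E\|X\|^s)^{1/s}$. H\"older's inequality is used for all positive exponents. For a polynomial or power series $f$, $|f|_1$ is the sum of the absolute values of its coefficients. The indicator of an event $\Omega$ is $I_\Omega$, and $o_P(1)$ denotes convergence to zero in probability. The letter $C$ denotes deterministic constants that are independent of time and may change from line to line.

\section{Problem Formulation}\label{sec_pf}

Let the plant be
\begin{align}\label{model}
A(z)y_k=B(z)u_k+w_k,\qquad k\ge1,
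\end{align}
where $z$ is the backward shift, $A(z)=1+a_1z+\dots+a_mz^m$, $B(z)=b_1z+\dots+b_nz^n$ and $m,n\ge1$. We take $y_k=0$ for $k\le0$ and $u_k=0$ for $k<0$. The gain $b_1\ne0$ is known. After rescaling the input, $b_1=1$, and we write $B(z)=zB_0(z)$. There are $d\triangleq m+n-1$ unknown parameters. With
\[
\theta\triangleq[a_1,\dots,a_m,b_2,\dots,b_n]^T,\quad
\phi_k\triangleq[-y_{k-1},\dots,-y_{k-m},u_{k-2},\dots,u_{k-n}]^T,
\]
the plant equation reads $y_k=u_{k-1}+\phi_k^T\theta+w_k$.

Let $\{r_k\}$ be the reference signal. Starting from a deterministic $\hat\theta_0\in\R^d$ and a deterministic positive definite $P_0$, the self-tuning regulator is
\begin{align}
u_{k-1}&=r_k-\phi_k^T\hat\theta_{k-1},\label{control}\\
P_k&=P_{k-1}-\frac{P_{k-1}\phi_k\phi_k^TP_{k-1}}{1+\phi_k^TP_{k-1}\phi_k},\label{Prec}\\
\hat\theta_k&=\hat\theta_{k-1}+P_k\phi_k\big(y_k-u_{k-1}-\phi_k^T\hat\theta_{k-1}\big).\label{rls}
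\end{align}
No projection, clipping or probing is used. Put $\te_k\triangleq\hat\theta_k-\theta$. The tracking residual and the regret are
\begin{align}\label{eta}
\eta_k\triangleq y_k-r_k-w_k=-\phi_k^T\te_{k-1},\qquad R_k\triangleq\sum_{t=1}^k\eta_t^2 .
\end{align}
With $G_k\triangleq\sum_{t=1}^k\phi_t\phi_t^T$ and $S_k\triangleq\sum_{t=1}^k\phi_tw_t$, the usual RLS identities are
\begin{align}\label{batch}
P_k^{-1}=P_0^{-1}+G_k,\qquad \te_k=P_k\big(P_0^{-1}\te_0+S_k\big).
\end{align}

Set $r_k=w_k=\eta_k=0$ for $k\le0$, and let all filters start from rest. Define
\[
H(z)\triangleq[-zB_0(z),\dots,-z^mB_0(z),\,zA(z),\dots,z^{n-1}A(z)]^T,
\]
and let $H_0(z)$ be the same vector with $A-1$ in place of $A$. Both have degree at most $d$ and no constant term. Since $y_k=r_k+w_k+\eta_k$ and $B_0(z)u_{k-1}=A(z)y_k-w_k$,
\begin{align}\label{decomp}
\phi_k=\phi_k^*+\frac{H(z)}{B_0(z)}\eta_k,\qquad
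\phi_k^*\triangleq\frac{H(z)}{B_0(z)}r_k+\frac{H_0(z)}{B_0(z)}w_k .
\end{align}
Thus $\phi_k^*$ is the regression vector of the ideal closed loop, in which $\theta$ is known.

\begin{assum}\label{ass_a}
$B_0(\zeta)\neq0$ for $|\zeta|\le1$, and $\{r_k\}$ is deterministic and bounded.
\end{assum}

\begin{assum}\label{ass_b}
The variables $w_k$, $k\ge1$, are independent with mean zero and variance $\sigma^2>0$, and $\sup_k\E|w_k|^q<\infty$ for a given $q>4$.
\end{assum}

\begin{assum}\label{ass_c}
With $\Gamma_k\triangleq\E[\phi_k^*\phi_k^{*T}]$, the limit $\Gamma\triangleq\lim_{k\to\infty}k^{-1}\sum_{t=1}^k\Gamma_t$ exists and is positive definite.
\end{assum}

\begin{note}
The open-loop plant may be unstable. Assumption \ref{ass_c} concerns only the ideal loop. It holds, for example, if $r_k\equiv0$, the polynomials $A-1$ and $B_0$ are coprime, and $|a_m|+|b_n|>0$. These are the plant conditions used for the logarithm law in \cite{guo}. If $n=1$ and $r_k\equiv0$, it holds for every $A$, with $\Gamma=\sigma^2I$.
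\end{note}

\begin{defn}\label{def_q}
For $p\ge1$, the critical moment order $q_d(p)$ is the infimum of those $q>4$ for which Assumptions \ref{ass_a}--\ref{ass_c} imply
\[
\sup_k\E\big[|y_k|^p+|u_k|^p\big]<\infty
\]
for every system with $d$ unknown parameters and every $(\hat\theta_0,P_0)$.
\end{defn}

Our bounds on $q_d(p)$ involve the integers
\begin{align}\label{kappa}
\kappa_d\triangleq4+\min\{j\ge1:\ j!\ge5d\,4^j\},\qquad
\nu_d\triangleq\max\{h\ge1:\ 4(h-1)!\le d\},
\end{align}
the second being defined for $d\ge4$. Since $\log j!\sim j\log j$,
\begin{align}\label{stirling}
\kappa_d\sim\nu_d\sim\frac{\log d}{\log\log d},\qquad d\to\infty .
\end{align}
We often write $\kappa$ for $\kappa_d$, and we put $\beta\triangleq|1/B_0|_1$.

\section{Main results}\label{sec_main}

The analysis has three stages.

i) We bound the tracking residual along every sample path, and deduce a tail bound for the information matrix.

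ii) We use these bounds to prove efficiency of the estimates, $L^p$ stability, and the logarithm law in expectation.

iii) We show that a single large noise sample produces a burst of matching degree. This determines the asymptotics of $q_d(p)$.

\subsection{Pathwise bound for the tracking residual}

The following deterministic lemma is the central step. In it, $f(z)x_j$ means $\sum_if_ix_{j-i}$.

\begin{lem}\label{lem_burst}
Let $L\ge1$. Let $\{x_t\}_{t\le K}$ and $\{e_t\}_{t\le K}$ be real sequences that vanish for $t\le0$ and satisfy $|x_t|\le\max_{j\le t}|e_j|$. Suppose that for each $1\le t\le K$ there is a polynomial $f_t(z)=\sum_{i=1}^df_{t,i}z^i$ such that
\begin{align}\label{annih}
|f_t|_1\le L,\qquad |f_t(z)x_j|\le L\ \ (j<t),\qquad |f_t(z)x_t-e_t|\le L .
\end{align}
Then $|e_t|\le(5d\,2^dL)^{\kappa_d}$ for all $t\le K$.
\end{lem}

\begin{proof}
Put $\Lambda\triangleq5d\,2^dL$ and suppose that the conclusion fails. For $1\le h\le\kappa$, let $\tau_h$ be the first $t$ with $|e_t|>\Lambda^h$. Then
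\begin{align}\label{before}
|x_j|\le\Lambda^h,\qquad j<\tau_h .
\end{align}
By (\ref{annih}), $|e_{\tau_h}|\le L\Lambda^h+L\le\Lambda^{h+1}$. Hence the gaps $\Delta_h\triangleq\tau_h-\tau_{h-1}$ are at least $1$.

Fix $5\le h\le\kappa$, and put
\[
k\triangleq\tau_h,\qquad t\triangleq\tau_{h-2},\qquad N\triangleq\min\{k-t,5d\}.
\]
We first bound the coefficients of $f_k$ from above. Let $s_j\triangleq f_t(z)x_{t+j}$ for $j<N$. By (\ref{annih}) and (\ref{before}),
\begin{align}\label{sj}
|s_j|\le L\ \ (j<0),\qquad |s_0|\ge\tfrac12\Lambda^{h-2},\qquad |s_j|\le L\Lambda^h\ \ (0\le j<N).
\end{align}
The filters $f_k(z)$ and $f_t(z)$ commute. Therefore, for $0\le l<N$,
\begin{align}\label{commute}
\left|\sum_{i=1}^df_{k,i}s_{l+1-i}\right|
=\left|\sum_{i=1}^df_{t,i}\,\big(f_k(z)x_{t+l+1-i}\big)\right|\le L^2,
\end{align}
where we used (\ref{annih}) and $t+l+1-i<k$.

Consider the polynomials $F(\zeta)\triangleq f_k(\zeta)/\zeta$ and $g(\zeta)\triangleq\sum_{j=0}^{N-1}s_j\zeta^j$. For $l<N$, the coefficient of $\zeta^l$ in $Fg$ is the first sum in (\ref{commute}) without the terms in which $s$ has a negative index. By (\ref{sj}), its absolute value is at most $2L^2$. There are fewer than $d$ further coefficients, each at most $L^2\Lambda^h$ in absolute value. On the circle of radius $\rho\triangleq\Lambda^{-h/N}<1$, we thus have
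\[
|F(\zeta)g(\zeta)|\le(2N+d)L^2\le11dL^2 .
\]
Lemma \ref{lem_mahler} and the lower bound on $|g(0)|=|s_0|$ give
\begin{align}\label{coef}
|f_{k,i}|\le11d\,2^dL^2\,\Lambda^{2-h+h(i-1)/N},\qquad1\le i\le d .
\end{align}

Next, we show that one of these coefficients is large. If $i>\Delta_h$, then $k-i<\tau_{h-1}$. Hence
\[
\Lambda^h<|e_k|\le L+L\Lambda^{h-1}+\Lambda^h\sum_{i\le\min\{\Delta_h,d\}}|f_{k,i}| .
\]
Since $\Lambda\ge4L$, some $i\le\min\{\Delta_h,d\}$ satisfies $|f_{k,i}|\ge1/(2d)$. For this $i$, (\ref{coef}) yields
\[
\Lambda^{h-2-h(i-1)/N}\le22d^22^dL^2\le\Lambda^2,
\]
that is,
\begin{align}\label{key}
(h-4)N\le h(i-1).
\end{align}
As $h\le5(h-4)$ and $i\le d$, it follows that $N<5d$. Thus $N=k-t=\Delta_h+\Delta_{h-1}$. Using $i\le\Delta_h$ in (\ref{key}), we obtain
\[
\frac{h-4}{4}\,\Delta_{h-1}\le\Delta_h<5d,\qquad5\le h\le\kappa .
\]
Iterating from $\Delta_4\ge1$ gives $(\kappa-4)!/4^{\kappa-4}\le\Delta_\kappa<5d$. This contradicts (\ref{kappa}).
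\end{proof}

To apply the lemma, define
\[
V_t\triangleq\te_t^TP_t^{-1}\te_t,\qquad
M_k\triangleq\Big(1+\max_{0\le t\le k}V_t\Big)^{1/2},\qquad
W_k\triangleq1+\max_{t\le k}\|\phi_t^*\| .
\]

\begin{thm}\label{thm_path}
Under Assumption \ref{ass_a}, there is a constant $C$, depending only on $A$, $B$, $d$ and $P_0$, such that for every noise sequence and every $k\ge1$,
\begin{align}\label{path}
\max_{t\le k}|\eta_t|\le C\,W_kM_k^{\kappa_d}.
\end{align}
\end{thm}

\begin{proof}
By (\ref{batch}),
\[
V_{t-1}=\te_{t-1}^TP_0^{-1}\te_{t-1}+\sum_{j<t}\big(\te_{t-1}^T\phi_j\big)^2 .
\]
Hence $\|\te_{t-1}\|\le\|P_0\|^{1/2}M_k$ and $|\te_{t-1}^T\phi_j|\le M_k$ for $1\le t\le k$ and $j<t$. Take
\[
e_t\triangleq\frac{\eta_t}{W_k},\qquad x_t\triangleq\frac{1}{\beta B_0(z)}e_t,\qquad f_t(z)\triangleq-\beta\,\te_{t-1}^TH(z).
\]
Then $|x_t|\le\max_{j\le t}|e_j|$, and (\ref{decomp}) gives
\[
f_t(z)x_j=\frac{-\te_{t-1}^T\phi_j+\te_{t-1}^T\phi_j^*}{W_k},\qquad j\le t .
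\]
For $j=t$, the first term in the numerator is $\eta_t$. Thus (\ref{annih}) holds with $L=CM_k$, and Lemma \ref{lem_burst} applies with $K=k$.
\end{proof}

The pathwise bound leads to moment bounds that need no excitation. Let $T_k\triangleq\sum_{t=1}^k\min\{1,\eta_t^2\}$.

\begin{cor}\label{cor_crude}
Under Assumptions \ref{ass_a} and \ref{ass_b}, for $k\ge2$,
\begin{align}
\|M_k^2\|_{q/2}+\|T_k\|_{q/2}&\le C\log k,\label{MT}\\
\Big\|\max_{t\le k}|\eta_t|\Big\|_{q/(\kappa+1)}&\le Ck^{1/q}(\log k)^{\kappa/2},\label{crude1}\\
\|R_k\|_{q/(2\kappa+4)}&\le Ck^{2/q}(\log k)^{\kappa+1}.\label{crude2}
\end{align}
\end{cor}

\begin{proof}
The filters in (\ref{decomp}) are exponentially stable. Hence $\sup_t\|\phi_t^*\|_q<\infty$ and $\|W_k\|_q\le Ck^{1/q}$. Also, $\max_{t\le k}\|\phi_t\|\le CW_kM_k^\kappa$ by (\ref{path}). Put $\ell_t\triangleq\phi_t^TP_{t-1}\phi_t$. Then
\begin{align*}
D_k\triangleq\log\det(P_0P_k^{-1})=\sum_{t=1}^k\log(1+\ell_t)
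&\le d\log\big(1+CkW_k^2M_k^{2\kappa}\big)\\
&\le C\big(\log k+W_k/k+M_k\big).
\end{align*}
Apply Lemma \ref{lem_self} with $Q_0=P_0^{-1}$ and $X_0=P_0^{-1}\te_0$. In its notation, $U_t=V_t$ and $\xi_t=-\eta_t/(1+\ell_t)$. We get
\[
\|M_k\|_q^2+\Big\|\sum_{t\le k}\xi_t^2\Big\|_{q/2}\le C\big(1+\|D_k\|_{q/2}\big)\le C\log k+C\|M_k\|_q ,
\]
and the left side is finite. Therefore both the left side and $\|D_k\|_{q/2}$ are at most $C\log k$.

Considering $\ell_t\le1$ and $\ell_t>1$ separately shows that
\[
\min\{1,\eta_t^2\}\le4\xi_t^2+\log_2(1+\ell_t).
\]
This proves (\ref{MT}). H\"older's inequality gives (\ref{crude1}) from (\ref{path}), and (\ref{crude2}) from $R_k\le CW_k^2M_k^{2\kappa}T_k$.
\end{proof}

\begin{note}
If $q\ge2\kappa_d+4$, then (\ref{crude2}) gives $\E R_k=o(k)$. The regulator is then optimal for the expected average cost even without Assumption \ref{ass_c}. For Gaussian noise, $\|W_k\|_q=O(\sqrt{\log k})$, and the same proof gives $\E R_k=O((\log k)^{\kappa_d+2})$.
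\end{note}

\subsection{Convergence rate for the tail probability of the information matrix}

The adaptive regression vectors may have infinite variance. We therefore use only the truncated residuals in $T_k$, whose moments do not deteriorate with $d$.

\begin{thm}\label{thm_tail}
Under Assumptions \ref{ass_a}--\ref{ass_c}, there is $c>0$ such that the events $\Omega_k\triangleq\{\lambda_{\min}(G_k)\ge ck\}$ satisfy
\begin{align}\label{tail}
\PP(\Omega_k^{\mathrm c})=O\left(\Big(\frac{\log k}{k}\Big)^{q/2}\right).
\end{align}
\end{thm}

\begin{proof}
Write $B_0(z)\phi_t=\psi_t+\chi_t$, where $\psi_t\triangleq H(z)r_t+H_0(z)w_t$ and $\chi_t\triangleq H(z)\eta_t$. For every unit vector $v$, Young's convolution inequality gives
\begin{align}\label{young}
\sum_{t\le k}(v^T\phi_t^*)^2\le\beta^2\sum_{t\le k}(v^T\psi_t)^2,\qquad
\sum_{t\le k}(v^T\psi_t+v^T\chi_t)^2\le|B_0|_1^2\,v^TG_kv .
\end{align}
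By the first inequality and Assumption \ref{ass_c}, there is $c_1>0$ with $\sum_{t\le k}\E[\psi_t\psi_t^T]\succeq3c_1kI$ for large $k$. Since $\sup_t\|\psi_t\|_4<\infty$, we can fix $K$ such that
\[
\Psi_k\triangleq\sum_{t\le k}\psi_t\psi_t^TI_{\{\|\psi_t\|\le K\}}
\]
satisfies $\E\Psi_k\succeq2c_1kI$ for large $k$.

The vector $\psi_t$ depends only on $w_{t-d},\dots,w_{t-1}$. The summands of $\Psi_k$ are thus bounded, and they are independent within each residue class modulo $d$. Apply Hoeffding's inequality to each entry and each class. It shows that $\Psi_k\succeq c_1kI$ outside an event whose probability is exponentially small in $k$.

Considering $\|\chi_t\|\le K$ and $\|\chi_t\|>K$ separately, we have
\[
(v^T\psi_t+v^T\chi_t)^2\ge\tfrac12(v^T\psi_t)^2I_{\{\|\psi_t\|\le K\}}-\min\{K^2,\|\chi_t\|^2\}.
\]
Moreover, $\min\{K^2,\|\chi_t\|^2\}\le C\sum_{i=1}^d\min\{1,\eta_{t-i}^2\}$. By (\ref{young}), whenever $\Psi_k\succeq c_1kI$,
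\[
|B_0|_1^2\,\lambda_{\min}(G_k)\ge\tfrac12c_1k-CT_k .
\]
Take $c=c_1/(4|B_0|_1^2)$. Then (\ref{tail}) follows from (\ref{MT}) and Markov's inequality.
\end{proof}

\subsection{Asymptotic efficiency of the RLS algorithm in the adaptive loop}

The input (\ref{control}) is a function of past observations that does not involve $\theta$. For Gaussian noise, the score of the first $k$ observations is therefore $S_k/\sigma^2$, and the CRLB is $\Sigma_{\mathrm{CR}}(k)\triangleq\sigma^2(\E G_k)^{-1}$.

\begin{thm}\label{thm_eff}
Under Assumptions \ref{ass_a}--\ref{ass_c}, the following statements hold.

i) $\|\te_k\|_s=O(k^{-1/2})$ for every $0<s<q/2$.

ii) $\sqrt k\,\te_k$ converges in distribution to $\mathcal N(0,\sigma^2\Gamma^{-1})$, and
\begin{align}\label{cov}
\lim_{k\to\infty}k\,\E\big[\te_k\te_k^T\big]=\sigma^2\Gamma^{-1}.
\end{align}

iii) If the noise is Gaussian, then $k\big(\E[\te_k\te_k^T]-\Sigma_{\mathrm{CR}}(k)\big)\to0$.
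\end{thm}

\begin{proof}
By (\ref{decomp}) and Young's inequality,
\begin{align}\label{diff}
\sum_{t\le k}\|\phi_t-\phi_t^*\|^2\le CR_k .
\end{align}
Put $\alpha\triangleq\min\{1,q/(2\kappa+4)\}$. By (\ref{diff}) and (\ref{crude2}), $\E[(\tr G_k/k)^\alpha]=O(1)$. Since $(\log(1+x))^{q/2}\le Cx^\alpha$ for $x\ge0$,
\begin{align}\label{logdet}
\big\|\log\det(I+G_k/k)\big\|_{q/2}=O(1).
\end{align}

Let $X_k\triangleq P_0^{-1}\te_0+S_k$. On $\Omega_k$ we have $P_k^{-1}\succeq G_k\succeq\frac{c}{1+c}(kI+G_k)$, and so
\[
ck\|\te_k\|^2\le V_k=X_k^TP_kX_k\le\frac{1+c}{c}\,X_k^T(kI+G_k)^{-1}X_k .
\]
Lemma \ref{lem_self} with $Q_0=kI$, together with (\ref{logdet}), gives $\|\te_kI_{\Omega_k}\|_q=O(k^{-1/2})$. On the complement, we use $\|\te_k\|\le CM_k$, (\ref{MT}) and (\ref{tail}):
\[
\E\big[\|\te_k\|^sI_{\Omega_k^{\mathrm c}}\big]\le C\|M_k\|_q^s\,\PP(\Omega_k^{\mathrm c})^{1-s/q}\le C(\log k)^{q/2}k^{-(q-s)/2}.
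\]
This is $o(k^{-s/2})$ when $s<q/2$, which proves i).

The vector $\phi_t^*$ is the sum of a bounded deterministic term and an exponentially stable filter of independent variables with bounded fourth moments. Hence the covariances between entries of $\phi_t^*\phi_t^{*T}$ and $\phi_j^*\phi_j^{*T}$ decay exponentially in $|t-j|$. It follows that $k^{-1}\sum_{t\le k}\phi_t^*\phi_t^{*T}\to\Gamma$ in $L^2$. By (\ref{crude2}), $R_k/k=o_P(1)$. Thus (\ref{diff}) and the Cauchy--Schwarz inequality give $G_k/k=\Gamma+o_P(1)$.

Let $S_k^*\triangleq\sum_{t\le k}\phi_t^*w_t$ and fix $\varepsilon>0$. In $S_k-S_k^*$, retain only those $t$ for which $\sum_{j\le t}\|\phi_j-\phi_j^*\|^2\le\varepsilon k$. This condition is determined by $w_1,\dots,w_{t-1}$, so the retained sum has second moment at most $\sigma^2\varepsilon k$. It equals $S_k-S_k^*$ with probability tending to one. Since $\varepsilon$ is arbitrary, $(S_k-S_k^*)/\sqrt k=o_P(1)$. By (\ref{batch}),
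\begin{align}\label{linear}
\sqrt k\,\te_k=\Gamma^{-1}\frac{S_k^*}{\sqrt k}+o_P(1).
\end{align}
The conditional covariance of $S_k^*/\sqrt k$ converges in probability to $\sigma^2\Gamma$, and $\sup_t\|\phi_t^*w_t\|_4<\infty$. The martingale central limit theorem \cite[Corollary 3.1]{hh} now gives the normal limit. By i) with $2<s<q/2$, the variables $k\|\te_k\|^2$ are uniformly integrable. This proves (\ref{cov}).

For Gaussian noise, $q$ can be taken arbitrarily large, so $\E R_k=o(k)$ by (\ref{crude2}). Then (\ref{diff}) gives $\E G_k/k\to\Gamma$, and iii) follows.
\end{proof}

\begin{note}
Asymptotic normality in adaptive tracking is known \cite{bercu,bv}. We derived it again because (\ref{linear}) is needed below. The new content of Theorem \ref{thm_eff} is the convergence of moments. Its input class differs from that of \cite{lkz}, whose linear filter representation excludes (\ref{control}).
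\end{note}

\subsection{$L^p$ stability and the logarithm law in expectation}

\begin{thm}\label{thm_Lp}
Let Assumptions \ref{ass_a}--\ref{ass_c} hold.

i) If $p\ge1$ and $q>p(\kappa_d+3)$, then
\[
\|\eta_k\|_p=O(k^{-1/2}),\qquad\sup_k\E\big[|y_k|^p+|u_k|^p\big]<\infty .
\]

ii) If $q>2(\kappa_d+3)$, then
\begin{align}\label{loglaw}
\E\big[(y_k-r_k)^2\big]=\sigma^2+\frac{\sigma^2\tr(\Gamma^{-1}\Gamma_k)+o(1)}{k},\qquad
\lim_{k\to\infty}\frac{\E R_k}{\log k}=d\sigma^2 .
\end{align}
\end{thm}

\begin{proof}
By (\ref{decomp}), there are $\lambda\in(0,1)$ and $C_0>0$ such that
\begin{align}\label{Z}
\|\phi_t-\phi_t^*\|\le C_0Z_{t-1},\qquad Z_t\triangleq\sum_{i\ge0}\lambda^i|\eta_{t-i}| .
\end{align}
Together with (\ref{eta}), this gives
\[
Z_t\le\big(\lambda+C_0\|\te_{t-1}\|\big)Z_{t-1}+\|\te_{t-1}\|\,\|\phi_t^*\| .
\]
Put $\mu\triangleq(1+\lambda)/2$, $\varepsilon\triangleq(1-\lambda)/(2C_0)$, $k_0\triangleq\lfloor k/2\rfloor$ and
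\[
\Omega_k'\triangleq\Omega_{k_0}\cap\{M_k^2\le c\varepsilon^2k_0\}.
\]
By (\ref{MT}) and (\ref{tail}), the complement of $\Omega_k'$ has probability $O((\log k/k)^{q/2})$.

On $\Omega_k'$, we have $\|\te_t\|^2\le V_t/(ck_0)\le\varepsilon^2$ for $k_0\le t\le k$. Hence
\[
|\eta_k|I_{\Omega_k'}\le\mu^{k-k_0}Z_{k_0}+\sum_{t=k_0+1}^k\mu^{k-t}\|\te_{t-1}\|\,\|\phi_t^*\| .
\]
The first term is exponentially small in $L^p$ by (\ref{crude1}). Since $2p<q/2$, Theorem \ref{thm_eff} gives $\|\te_{t-1}\|_{2p}\|\phi_t^*\|_{2p}\le Ck^{-1/2}$ for every $t$ in the sum. Thus $\|\eta_kI_{\Omega_k'}\|_p=O(k^{-1/2})$.

On the complement, H\"older's inequality and (\ref{crude1}) give
\begin{align*}
\E\big[|\eta_k|^pI_{(\Omega_k')^{\mathrm c}}\big]
&\le\|\eta_k\|_{q/(\kappa+1)}^p\,\PP\big((\Omega_k')^{\mathrm c}\big)^{1-p(\kappa+1)/q}\\
&\le C(\log k)^{q/2}\,k^{p/q-(q-p(\kappa+1))/2}.
\end{align*}
This is $o(k^{-p/2})$, because $q-p(\kappa+1)>2p$ and $q>2$. Every $\|\eta_k\|_p$ is finite by (\ref{crude1}). The identities $y_k=r_k+w_k+\eta_k$ and $B_0(z)u_{k-1}=A(z)y_k-w_k$ complete the proof of i).

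For ii), choose $p>2$ with $q>p(\kappa+3)$, and put $k'\triangleq k-\lceil\sqrt k\rceil$. Let $\bar\phi_k$ be obtained from $\phi_k^*$ by replacing $w_1,\dots,w_{k'}$ with zero. Then $\bar\phi_k$ is independent of $\te_{k'}$. By exponential stability, (\ref{Z}) and i),
\[
\|\bar\phi_k-\phi_k^*\|_p\to0,\qquad\|\phi_k-\phi_k^*\|_p\to0 .
\]
Since $\E\|S_{k-1}^*-S_{k'}^*\|^2=O(\sqrt k)$, (\ref{linear}) gives $\sqrt k(\te_{k-1}-\te_{k'})=o_P(1)$. Consequently,
\[
\sqrt k\,\eta_k+\sqrt k\,\bar\phi_k^T\te_{k'}=o_P(1).
\]
Both terms are bounded in $L^p$, so their sum tends to zero in $L^2$. By independence and (\ref{cov}),
\[
k\,\E\eta_k^2=\tr\Big(k\,\E[\te_{k'}\te_{k'}^T]\,\E[\bar\phi_k\bar\phi_k^T]\Big)+o(1)=\sigma^2\tr(\Gamma^{-1}\Gamma_k)+o(1).
\]
As $\eta_k$ is independent of $w_k$, this is the first formula in (\ref{loglaw}). The Ces\`aro means of $\tr(\Gamma^{-1}\Gamma_k)$ converge to $d$, and summation by parts gives the second.
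\end{proof}

\subsection{The critical moment order}

It remains to show that the growth of $\kappa_d$ is a property of the regulator itself.

\begin{thm}\label{thm_lower}
Let $n=1$, $m=d\ge4$ and $r_k\equiv0$, and let $A(z)$ be arbitrary. For Lebesgue-almost every $(\hat\theta_0,P_0)$, the following holds. If the $w_k$ are independent and identically distributed with a density, $p\ge1$, and $\E|w_1|^{p\nu_d}=\infty$, then
\[
\E|y_k|^p=\infty\qquad\text{for every }k\ge2d .
\]
\end{thm}

\begin{proof}
Here $\phi_k=-[y_{k-1},\dots,y_{k-d}]^T$. The closed loop consists of (\ref{Prec}) and
\begin{align}\label{loop}
y_k=w_k-\phi_k^T\te_{k-1},\qquad\te_k=\te_{k-1}+P_k\phi_ky_k .
\end{align}
Fix $s\ge d+1$. We regard $Y\triangleq y_s$ and
\[
\omega\triangleq\big(y_{s-d},\dots,y_{s-1},\ \te_{s-1},\ P_s,\ w_{s+1},\dots,w_{s+d}\big)
\]
as free variables, with $P_s$ symmetric and positive definite. Then $\te_s=\te_{s-1}+YP_s\phi_s$. For $0\le j\le d$, the output $y_{s+j}$ is a smooth, nonzero rational function of $(Y,\omega)$, and this function does not depend on $s$. Write it as a quotient of polynomials. Let $\gamma_j$ be the degree in $Y$ of the numerator minus that of the denominator. In particular, $\gamma_0=1$.

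Call $\omega$ generic if the leading coefficients in $Y$ of these numerators and denominators are nonzero at $\omega$, and the Toeplitz matrices
\begin{align}\label{toep}
\big[y_{s+j-i}\big]_{N+1\le i\le2N+1,\ 0\le j\le N},\qquad 1\le N\le(d-1)/2,
\end{align}
are nonsingular. These matrices involve only $y_{s-d},\dots,y_{s-1}$, and each is the identity for a suitable choice of those variables. Thus the nongeneric points lie in the zero set of a nonzero polynomial, which has measure zero. For generic $\omega$, as $|Y|\to\infty$,
\begin{align}\label{degree}
Y^{-\gamma_j}y_{s+j}\to c_j(\omega)\neq0,\qquad\|\nabla_\omega y_{s+j}\|=O(|Y|^{\gamma_j}).
\end{align}
The second relation follows from the quotient rule, since differentiation in $\omega$ does not raise the degree in $Y$.

In Steps 1 and 2, a generic $\omega$ is fixed, and constants may depend on it.

\emph{Step 1: a new direction in the regression vector forces a large output.}
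Let $1\le N\le(d-1)/2$. Up to sign, (\ref{toep}) consists of $N+1$ rows of $[\phi_s,\dots,\phi_{s+N}]$. Hence there is $c_*>0$, independent of $Y$, such that
\begin{align}\label{smin}
\big\|[\phi_s,\dots,\phi_{s+N}]v\big\|\ge c_*\|v\|,\qquad v\in\R^{N+1}.
\end{align}
Fix $Y$ and $1\le j\le N$. Write the components of $\phi_{s+j}$ and $\phi_s$ orthogonal to $\mathrm{span}\{\phi_{s+1},\dots,\phi_{s+j-1}\}$ as $\delta_jv_1$ and $\delta_j'v_2$, where $v_1,v_2$ are unit vectors and $\delta_j,\delta_j'\ge0$. By (\ref{smin}), $\delta_j,\delta_j'\ge c_*$. The symmetric matrix $\Xi\triangleq v_1v_2^T+v_2v_1^T$ satisfies $\|\Xi\|\le2$ and
\[
\Xi\phi_{s+i}=0\ \ (1\le i<j),\qquad
\phi_{s+j}^T\Xi\phi_s=\delta_j\delta_j'\big(1+(v_1^Tv_2)^2\big)\ge c_*\delta_j .
\]
Replace $P_s$ by $P_s+\epsilon\Xi$ for small $\epsilon$, keeping all other free variables fixed. Induction in (\ref{Prec}) and (\ref{loop}) shows that, for $0\le i<j$, the output $y_{s+i}$ is unchanged, $P_{s+i}$ changes by $\epsilon\Xi$, and $\te_{s+i}$ changes by $\epsilon Y\Xi\phi_s$. Therefore $y_{s+j}$ changes by exactly $-\epsilon Y\phi_{s+j}^T\Xi\phi_s$. It follows that $|Y|\delta_j\le C\|\nabla_\omega y_{s+j}\|$ for every $Y$. By (\ref{degree}),
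\begin{align}\label{dist}
\delta_j=O(|Y|^{\gamma_j-1}),\qquad1\le j\le N .
\end{align}

\emph{Step 2: the degrees keep increasing.}
Define $J_1\triangleq0$ and $J_{h+1}\triangleq hJ_h+1$. Then $J_{h+1}=h!\sum_{i=1}^h1/i!<2\,h!$. By (\ref{kappa}), $2J_h+1\le d$ for all $h\le\nu_d$. We claim that
\begin{align}\label{claim}
\max_{0\le j\le J_h}\gamma_j\ge h,\qquad1\le h\le\nu_d .
\end{align}
This holds for $h=1$. Suppose that it holds for some $h<\nu_d$ and fails for $h+1$. Put $N=J_{h+1}$. The degrees are integers, so $\gamma_j\le h$ for $0\le j\le N$. Let $j_*\le J_h$ be the first index with $\gamma_{j_*}=h$.

Consider $\Phi\triangleq[\phi_{s+1},\dots,\phi_{s+N}]$, whose $(i,j)$ entry is $-y_{s+j-i}$. By Gram--Schmidt orthogonalization and (\ref{dist}),
\begin{align}\label{vol}
\sqrt{\det(\Phi^T\Phi)}=\prod_{j=1}^N\delta_j=O\big(|Y|^{N(h-1)}\big).
\end{align}
On the other hand, $Y^{-h}\Phi$ converges as $Y\to\infty$. In the limit, rows $1,\dots,N-j_*$ and columns $j_*+1,\dots,N$ form a triangular matrix with diagonal entries $-c_{j_*}(\omega)\ne0$. Hence, for large $Y$, at least $N-j_*$ singular values of $\Phi$ exceed a positive constant times $Y^h$. All the others are at least $c_*$ by (\ref{smin}). Comparison with (\ref{vol}) gives $h(N-j_*)\le N(h-1)$. Thus $N\le hj_*\le hJ_h$, which contradicts $N=hJ_h+1$. This proves (\ref{claim}).

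\emph{Step 3: passage to moments.}
By (\ref{claim}), there is $j<d/2$ with $\gamma_j\ge\nu_d$. Given $k\ge2d$, take $s=k-j\ge d+1$. Along the actual trajectory, the map
\[
(\te_0,P_0,w_1,\dots,w_{s-1})\longmapsto(\te_{s-1},P_s,y_1,\dots,y_{s-1})
\]
is a diffeomorphism onto an open set. Indeed, $y_1,\dots,y_{s-1}$ determine $\phi_1,\dots,\phi_s$, and the inverse is given successively by
\[
P_0^{-1}=P_s^{-1}-G_s,\qquad\te_0=\te_{s-1}-\sum_{t=1}^{s-1}P_t\phi_ty_t,\qquad w_t=y_t+\phi_t^T\te_{t-1}.
\]
Preimages of null sets are therefore null. By Fubini's theorem, for almost every $(\hat\theta_0,P_0)$, the point $\omega$ is generic for Lebesgue-almost all values of $\{w_t:t\le s+d,\ t\ne s\}$. Since the noise has a density, $\omega$ is generic almost surely.

Now $\omega$ is independent of $w_s$, and $Y=w_s-\phi_s^T\te_{s-1}$. By (\ref{degree}), for each generic $\omega$ there is $c(\omega)>0$ such that $|y_k|\ge c(\omega)|w_s|^{\nu_d}$ for all sufficiently large $|w_s|$. Hence $\E[\,|y_k|^p\mid\omega\,]=\infty$ almost surely, and $\E|y_k|^p=\infty$. The union over $k$ of the exceptional sets of initial values is null, and it does not depend on $p$ or on the noise distribution.
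\end{proof}

The main result now follows.

\begin{thm}\label{thm_main}
For $p\ge1$ and $d\ge4$, the critical moment order of Definition \ref{def_q} satisfies
\[
p\,\nu_d\le q_d(p)\le p\,(\kappa_d+3).
\]
Consequently, uniformly in $p\ge1$,
\[
q_d(p)=(1+o(1))\,p\,\frac{\log d}{\log\log d},\qquad d\to\infty .
\]
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm_Lp} i). For the lower bound, let $4<q<p\nu_d$. Take a system as in Theorem \ref{thm_lower}, with Student noise having $p\nu_d$ degrees of freedom. Assumptions \ref{ass_a}--\ref{ass_c} hold with this $q$. For almost every initial value, however, $\E|y_k|^p=\infty$ for all $k\ge2d$. The last assertion follows from (\ref{stirling}).
\end{proof}

\begin{note}
The estimates and the signals can behave very differently. Take $d=8$, so that $\nu_d=3$, and use Student noise with six degrees of freedom in Theorem \ref{thm_lower}. The regulator is almost surely optimal by \cite{gc}, and $k\,\E[\te_k\te_k^T]\to I$ by Theorem \ref{thm_eff}. Yet, for almost every initial value, $\E y_k^2=\infty$ for all $k\ge16$.
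\end{note}

\begin{note}
The infinite moments are caused by the absence of projection. If the estimate used in (\ref{control}) is confined to a compact set, then $|\eta_k|\le C\|\phi_k\|$. By induction, $\E|y_k|^p$ is then finite for each $k$ as soon as the noise has finite $p$-th moments.
\end{note}

\begin{note}
The degree in Theorem \ref{thm_path} is also asymptotically optimal. In the burst of Step 2, $W_k=O(|Y|)$. Moreover, $M_k=O(|Y|)$, because $V_t^{1/2}\le V_{t-1}^{1/2}+|w_t|$. The residual grows at least like $|Y|^{\nu_d}$. Hence $\kappa_d$ in (\ref{path}) cannot be replaced by a number smaller than $\nu_d-1$.
\end{note}

\section{Conclusion}\label{sec_con}

This paper has quantified the cost of omitting projection from the known-gain least-squares self-tuning regulator under Assumptions \ref{ass_a}--\ref{ass_c}. The normalized error covariance of the estimates converges under a moment condition that does not depend on the system order, and it attains the CRLB for Gaussian noise. For the signals, the worst-case number of required noise moments is multiplied by $(1+o(1))\log d/\log\log d$. Under the sufficient moment condition for $p=2$, the logarithm law also holds in expectation.

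Several questions remain. The bounds in Theorem \ref{thm_main} match only asymptotically, and we have not determined $q_d(p)$ for a fixed $d$. The lower bound holds for almost every initial value, so it does not decide a prescribed choice such as $P_0=I$. Unknown leading gains are not covered. Neither are multivariable plants, for which the filters in (\ref{commute}) need not commute.

\appendix

\section*{Useful tools}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}\label{lem_mahler}
(A consequence of \cite{mahler}) Let $F(\zeta)=\sum_{i=0}^{d-1}F_i\zeta^i$, let $g$ be a polynomial, and let $\rho>0$. Then
\[
|F_i|\,\rho^i\,|g(0)|\le2^{d-1}\max_{|\zeta|=\rho}|F(\zeta)g(\zeta)|,\qquad0\le i<d .
\]
\end{lem}

\begin{proof}
By rescaling, take $\rho=1$. Let $\mathcal M(f)$ be the geometric mean of $|f|$ on the unit circle. By Jensen's formula, it equals the modulus of the leading coefficient times $\prod_j\max\{1,|\zeta_j|\}$, where the $\zeta_j$ are the roots of $f$. Vieta's formulas give $|g(0)|\le\mathcal M(g)$ and $|F_i|\le2^{d-1}\mathcal M(F)$. Finally, $\mathcal M(F)\mathcal M(g)=\mathcal M(Fg)\le\max_{|\zeta|=1}|Fg|$.
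\end{proof}

\begin{lem}\label{lem_ros}
(Rosenthal's and Doob's inequalities, Theorems 2.12 and 2.2 in \cite{hh}) Let $s\ge2$ and let $\{\mathcal F_t\}$ be a filtration. Let $c_t$ be $\mathcal F_{t-1}$-measurable. Let $v_t$ be $\mathcal F_t$-measurable, centered and independent of $\mathcal F_{t-1}$. Then
\[
\Big\|\max_{j\le k}\Big|\sum_{t=1}^jc_tv_t\Big|\Big\|_s\le C_s\,\sup_t\|v_t\|_s\,\Big\|\Big(\sum_{t=1}^kc_t^2\Big)^{1/2}\Big\|_s ,
\]
where $C_s$ depends only on $s$.
\end{lem}

\begin{lem}\label{lem_self}
(A moment form of the recursion in \cite{lw}) Let Assumption \ref{ass_b} hold, and let $\phi_t$ be a function of $w_1,\dots,w_{t-1}$. For a deterministic positive definite $Q_0$ and a deterministic vector $X_0$, put
\[
Q_t\triangleq Q_0+G_t,\quad X_t\triangleq X_0+S_t,\quad U_t\triangleq X_t^TQ_t^{-1}X_t,\quad
\xi_t\triangleq\frac{\phi_t^TQ_{t-1}^{-1}X_{t-1}}{1+\phi_t^TQ_{t-1}^{-1}\phi_t}.
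\]
Then
\begin{align}\label{self}
\Big\|\max_{0\le t\le k}U_t+\sum_{t=1}^k\xi_t^2\Big\|_{q/2}\le C\Big(1+U_0+\big\|\log\det(Q_0^{-1}Q_k)\big\|_{q/2}\Big),
\end{align}
and the left side is finite. The constant depends only on $q$ and $\sup_t\|w_t\|_q$.
\end{lem}

\begin{proof}
Put $\ell_t\triangleq\phi_t^TQ_{t-1}^{-1}\phi_t$ and $h_t\triangleq\phi_t^TQ_t^{-1}\phi_t=\ell_t/(1+\ell_t)$. We have $U_t^{1/2}\le U_{t-1}^{1/2}+|w_t|$ and $|\xi_t|\le U_{t-1}^{1/2}$. Hence the left side of (\ref{self}), denoted by $a$, is finite. The matrix inversion lemma gives
\[
U_t=U_{t-1}-(1+\ell_t)\xi_t^2+2\xi_tw_t+h_tw_t^2 .
\]
Also, $\sum_{t\le k}h_t\le\sum_{t\le k}\log(1+\ell_t)=D$, where $D\triangleq\log\det(Q_0^{-1}Q_k)$. Thus, for $j\le k$,
\[
U_j+\sum_{t\le j}\xi_t^2\le U_0+\sigma^2D+2\sum_{t\le j}\xi_tw_t+\sum_{t\le j}h_t(w_t^2-\sigma^2).
\]
Apply Lemma \ref{lem_ros} with $s=q/2$ to the last two sums. Since $\|(\sum_{t\le k}\xi_t^2)^{1/2}\|_{q/2}\le\sqrt a$ and $(\sum_{t\le k}h_t^2)^{1/2}\le D$, we obtain $a\le2U_0+C\sqrt a+C\|D\|_{q/2}$. This implies (\ref{self}).
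\end{proof}

\end{document}
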